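# A SHORT PROOF OF THE LARGE DEVIATION INEQUALITY FOR THE GENERALIZED MLE OF NORMAL MIXTURE DENSITIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short elementary proof of the large deviation inequality of Zhang (2009) for the Hellinger error of the generalized maximum likelihood estimator of a univariate normal location mixture with known scale. The observations are independent but need not be identically distributed, and the target is their average marginal density. The proof rounds the coefficients of a power series and applies Markov's inequality to a product of ratios. It uses no discrete approximation of mixing distributions and no moment bound for outlying observations. It also gives explicit constants, removes a factor $\log n$ from the denominator of the exponent, and dispenses with the condition relating the sample size to the order of the weak moment.

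*Key words and phrases:* Convexity, Hellinger distance, large deviation, maximum likelihood, normal mixture, weak moment.

## 1. Introduction

This paper concerns the accuracy of the generalized maximum likelihood estimator (GMLE) of Kiefer and Wolfowitz (1956) in normal location mixtures with known scale. For independent, not necessarily identically distributed (inid) observations, Theorem 1 of Zhang (2009) bounds the Hellinger distance between the GMLE and the average marginal density. The bound is expressed through a weak moment, of any order $p\ge 2/\log n$, of the average mixing distribution. It is a basic tool in the compound estimation of normal means (Jiang and Zhang (2009)).

Earlier rates for independent identically distributed (i.i.d.) data are due to Genovese and Wasserman (2000) and Ghosal and van der Vaart (2001). Zhang's proof builds on the latter paper and on Wong and Shen (1995), and rests on three lemmas. The first replaces a mixing distribution by a discrete one through local moment matching and Carathéodory's theorem. The second discretizes the atoms and weights to bound an entropy. The third bounds a fractional moment of a product over the outlying observations. The method was extended to several dimensions by Saha and Guntuboyina (2020). Simplifications and alternatives appear in Ma, Wu and Yang (2025), Y. Zhang (2026), and Han, Martínez León and Qian (2026), for different estimators or with different conclusions; see Section 3.3.

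Here we prove the whole theorem without these lemmas. We compare the GMLE with the midpoint between itself and the target, a classical device for convex models (Pfanzagl (1988) and van de Geer (1993, 1996)). The resulting ratio is at most 2, so outlying observations need no separate treatment. Its mean is at most the Hellinger affinity, so Markov's inequality suffices. To make the bound uniform, we round the coefficients in a power series for the mixture density, in the manner of Kolmogorov and Tikhomirov (1959). Neither device is new. Our contribution is to show that together they give the theorem, in a stronger form, in about a page.

Section 2 states the theorem and the inequality behind it. Section 3 gives two further consequences and reviews related work. Section 4 explains where the savings come from. All proofs are in Section 5.

## 2. The Main Theorem

We describe the model, the estimator and the result in turn, keeping the notation of Zhang (2009).

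### 2.1. The inid model

Let $n\ge2$. Under $P_n$, the pairs $(X_i,\theta_i)$, $i\le n$, are independent and

$$X_i\mid\theta_i\sim N(\theta_i,\sigma^2),\tag{2.1}$$

with $\sigma>0$ known. The unobserved $\theta_i$ may be random or deterministic. With $\varphi(x)\equiv(2\pi)^{-1/2}e^{-x^2/2}$, put

$$h_G(x)\equiv\int\varphi(x-u)\,G(du),\qquad G_n(u)\equiv\frac1n\sum_{i=1}^nP_n\{\theta_i/\sigma\le u\}.$$

The average of the marginal densities of the $X_i$ is then $f_n(x)\equiv\sigma^{-1}h_{G_n}(x/\sigma)$.

### 2.2. The GMLE

Write $\mathscr G$ for the set of all distributions on $\mathbb R$ and $\mathscr H\equiv\{h_G:G\in\mathscr G\}$. The family $\mathscr H$ is convex and its members are strictly positive. For $q\ge0$, call $h\in\mathscr H$ a *$q$-maximizer* if

$$\prod_{i=1}^nh(X_i/\sigma)\ge e^{-q}\sup_{g\in\mathscr H}\prod_{i=1}^ng(X_i/\sigma).\tag{2.2}$$

The GMLE is $\hat f_n(x)\equiv\sigma^{-1}\hat h_n(x/\sigma)$, where $\hat h_n$ is a $0$-maximizer. See Lindsay (1995) for its existence.

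### 2.3. The inequality and the rates

Let $d_H^2(f,g)\equiv\int(\sqrt f-\sqrt g)^2=2-2\int\sqrt{fg}$. For $p>0$ define

$$\mu_p^w(G)\equiv\Big\{\sup_{x>0}x^p\,G(|u|>x)\Big\}^{1/p},$$

$$\epsilon(n,G,p)\equiv\max\Big[\sqrt{2\log n},\ \Big\{n^{1/p}\sqrt{\log n}\,\mu_p^w(G)\Big\}^{p/(2+2p)}\Big]\sqrt{\frac{\log n}{n}}.\tag{2.3}$$

For $p=\infty$, the exponents take their limiting values and $\mu_\infty^w(G)$ is the least $M$ with $G([-M,M])=1$.

**Theorem 1.** *Suppose (2.1) holds, $0<p\le\infty$, and $\epsilon_n\equiv\epsilon(n,G_n,p)<\infty$. Then, for all $n\ge2$ and $t\ge20$,*

$$P_n\big\{d_H(\hat f_n,f_n)\ge t\epsilon_n\big\}\le\exp\Big(-\frac{t^2n\epsilon_n^2}{2\log n}\Big)\le e^{-t^2\log n}.\tag{2.4}$$

*The probability is also at most $\exp(-t^2n\epsilon_n^2/4)$. Moreover, for fixed positive $\alpha$ and $c$,*

$$\epsilon_n=\begin{cases}O\big(n^{-p/(2+2p)}(\log n)^{(2+3p)/(4+4p)}\big),&\mu_p^w(G_n)=O(1),\ p<\infty\text{ fixed},\\[2pt] O\big(n^{-1/2}(\log n)^{3/4}\{M_n^{1/2}\vee(\log n)^{1/4}\}\big),&G_n([-M_n,M_n])=1,\ p=\infty,\\[2pt] O\big(n^{-1/2}(\log n)^{1/[2(2\wedge\alpha)]+3/4}\big),&\int e^{|cu|^\alpha}G_n(du)=O(1),\ p\asymp\log n.\end{cases}\tag{2.5}$$

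**Remark 1.** Zhang (2009) states (2.4) for $t$ above an unspecified universal constant, under the additional condition $\log n\ge2/p$. He writes (2.5) with $\asymp$. Since the hypotheses bound $\mu_p^w(G_n)$ only from above, the rates are upper bounds, as the point mass at zero shows. They are exact orders when $\mu_p^w(G_n)$ has exact order $1$, $M_n$ and $(\log n)^{1/\alpha}$, respectively.

Theorem 1 follows by choosing the set $S$ in the next inequality, which involves no moment condition.

**Theorem 2.** *Suppose (2.1) holds and $n\ge2$. Let $S$ be a nonrandom union of $m$ intervals, each of length $\sqrt{\log n}$, and put*

$$B\equiv18m(\log n)^2+2n\int_{S^c}h_{G_n}(x)\,dx.\tag{2.6}$$

*Then, for all $\epsilon>0$ and $q\ge0$,*

$$P_n\big\{d_H(h,h_{G_n})\ge\epsilon\text{ for some $q$-maximizer }h\big\}\le\exp\big(B+q-n\epsilon^2/2\big).\tag{2.7}$$

**Remark 2.** The proof encloses the event in (2.7) in a measurable event that satisfies the bound. Thus it does not matter how a maximizer is selected.

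## 3. Consequences and Related Work

The results of Zhang (2009) on location-scale mixtures, deterministic latent variables and sieves are deduced there from his Theorem 1, and we do not repeat them. This section records two other consequences of Theorem 2. Neither is used in the proof of Theorem 1.

### 3.1. A smaller logarithmic factor

Balancing the two terms of (2.6) improves the rate for heavy tails.

**Corollary 1.** *Suppose (2.1) holds, $0<p<\infty$ and $\mu_p^w(G_n)<\infty$. Define $\delta_n>0$ by*

$$n\delta_n^2\equiv\max\Big[2(\log n)^2,\ \big\{n^{1/p}(\log n)^{3/2}\mu_p^w(G_n)\big\}^{p/(1+p)}\Big].$$

*Then $P_n\{d_H(\hat f_n,f_n)\ge t\delta_n\}\le\exp(-t^2n\delta_n^2/4)$ for all $n\ge2$ and $t\ge20$.*

For fixed $p$ and bounded weak moments, this lowers the power of $\log n$ in (2.5) from $(2+3p)/(4+4p)$ to $3p/(4+4p)$.

### 3.2. Approximate GMLE

Theorem 2 already covers estimators whose likelihood is close to the maximum. Remark 2 of Zhang (2009) allows a wider class, in which the likelihood is compared only with that of $h_{G_n}$. This extension can also be recovered, at the cost of one more tail calculation.

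**Theorem 3.** *There is a universal constant $t^*$ with the following property. Suppose the conditions of Theorem 1 hold, $\log n\ge2/p$ and $t\ge t^*$. If an estimator $\tilde h_n\in\mathscr H$ satisfies*

$$\prod_{i=1}^n\frac{\tilde h_n(X_i/\sigma)}{h_{G_n}(X_i/\sigma)}\ge e^{-2t^2n\epsilon_n^2/15},\tag{3.1}$$

*then (2.4) holds with $\sigma^{-1}\tilde h_n(\cdot/\sigma)$ in place of $\hat f_n$.*

### 3.3. Related work

Ma, Wu and Yang (2025, Theorem 8) shorten Zhang's argument for an MLE constrained to a given class of mixing distributions, with i.i.d. data. Their entropy bound comes from approximation by finite mixtures. Y. Zhang (2026) uses complex analysis to bound entropies for exponential family mixtures, which is close in spirit to our Lemma 1. That paper assumes i.i.d. data with light tails, and notes that its result for normal mixtures is weaker than that of Zhang (2009).

The closest antecedents of our probability argument are the analyses of convex models by van de Geer (1993, 1996) and Patilea (2001), which treat bounded ratios by empirical process methods. Han, Martínez León and Qian (2026, Section 2.1) review a global argument that combines a bounded criterion, Bernstein's inequality and a covering bound on an effective support. Their Corollary 1.5, deduced from a local result that we do not address, is a risk bound in which the tail enters only through its probability, as in (2.6). It has the factor $(\log n)^5$ per unit length, where (2.6) has $(\log n)^{3/2}$.

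We do not claim that our logarithmic factors are optimal. For i.i.d. data with sub-Gaussian mixing distributions, the squared Hellinger risk of the GMLE is $O(n^{-1}\log n)$. This was shown by Hundrieser and Manole through local bracketing entropy; see Wang and Li (2026) for an account and a multivariate extension.

## 4. Discussion

We retain several features of Zhang (2009): a union bound over a finite cover, intervals of length of order $\sqrt{\log n}$, the truncation level, and the passage from inid data to their average density in (5.1). The savings occur in two places.

The first is the choice of ratio. With $f=h_{G_n}$, the ratio $h/f$ can be very large where $f$ is small, so a single remote observation can dominate the likelihood ratio. The original proof controls this with a polynomially decaying envelope, a split into two events, and a moment of order $1/\log n$. That moment is the source of both the divisor $\log n$ in (2.4) and the condition $\log n\ge2/p$. With the ratio $2h/(h+f)$, a remote observation contributes a factor of at most 2, wherever it lies.

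The second is the cover. A union bound only requires sorting the densities into few classes of small diameter. There is no need to construct a mixture with few atoms in each class. A mixture density is determined by the coefficients of a power series, and completing a square bounds all of these at once. Rounding them replaces moment matching, Carathéodory's theorem, the lattice of atoms, the covering of the simplex and Stirling's formula.

## 5. Proofs

The Hellinger distance is unchanged by rescaling, so we take $\sigma=1$. Write $L\equiv\log n$ and $f\equiv f_n=h_{G_n}$. For measurable $\psi\ge0$, independence and $x\le e^{x-1}$ give

$$E_n\prod_{i=1}^n\psi(X_i)=\prod_{i=1}^nE_n\psi(X_i)\le\exp\Big\{n\Big(\int\psi f-1\Big)\Big\}.\tag{5.1}$$

One lemma is needed.

**Lemma 1.** *Let $S$ be a union of $m$ intervals of length $\sqrt L$. Then $\mathscr H$ is the union of at most $\exp\{m(4L^2+2L)\}$ classes such that $|h-g|\le3/n$ on $S$ whenever $h$ and $g$ are in the same class.*

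**Proof.** Let $a$ be the midpoint of one of the intervals and $R\equiv\sqrt{2L}$. Expanding the middle factor of $\varphi(a+y-u)=e^{-y^2/2}e^{y(u-a)}\varphi(u-a)$ gives

$$h_G(a+y)=e^{-y^2/2}\sum_{j\ge0}b_j(G)\Big(\frac yR\Big)^j,\qquad b_j(G)\equiv\int\frac{\{R(u-a)\}^j}{j!}\varphi(u-a)\,G(du).$$

Termwise integration is valid for $|y|\le R$, because

$$\sum_{j\ge0}|b_j(G)|\le\int e^{R|u-a|}\varphi(u-a)\,G(du)\le\frac{e^{R^2/2}}{\sqrt{2\pi}}<\frac n2.$$

Cut $[-n/2,n/2)$ into $n^2$ cells of length $1/n$. For each of the $m$ midpoints and each integer $0\le j\le2L$, record the cell that contains $b_j(G)$. There are at most $(n^2)^{m(2L+1)}=\exp\{m(4L^2+2L)\}$ records, and each defines a class of densities $h_G$.

If $G$ and $G'$ have the same record and $|y|\le\sqrt L/2$, then $|y|/R\le1/\sqrt8<1/e$, and so

$$|h_G(a+y)-h_{G'}(a+y)|\le\sum_{j\le2L}\frac{e^{-j}}n+e^{-2L}\sum_{j>2L}\big(|b_j(G)|+|b_j(G')|\big)\le\frac2n+\frac1n.\qquad\square$$

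**Proof of Theorem 2.** From each class of Lemma 1 that contains a density $g$ with $d_H(g,f)\ge\epsilon$, select one such $g$, and put

$$\psi_g\equiv\frac{2g}{g+f}+\frac6{nf}I_S+2I_{S^c}.$$

These functions are not random.

Suppose $h$ is a $q$-maximizer with $d_H(h,f)\ge\epsilon$, and let $g$ be the density selected from a class containing $h$. For each $x$, the map $v\mapsto2v/\{v+f(x)\}$ on $[0,\infty)$ is bounded by 2 and has derivative between $0$ and $2/f(x)$. Since $|h-g|\le3/n$ on $S$, it follows that $2h/(h+f)\le\psi_g$ everywhere. As $(h+f)/2\in\mathscr H$, (2.2) yields

$$\prod_{i=1}^n\psi_g(X_i)\ge\prod_{i=1}^n\frac{2h(X_i)}{h(X_i)+f(X_i)}\ge e^{-q}.\tag{5.2}$$

On the other hand, $2gf/(g+f)\le\sqrt{gf}$, so every selected $g$ satisfies

$$\int\psi_gf\le1-\frac{\epsilon^2}2+\frac{6m\sqrt L}n+2\int_{S^c}f.$$

By (5.2), Markov's inequality and (5.1), the probability in (2.7) is at most

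$$\sum_ge^qE_n\prod_{i=1}^n\psi_g(X_i)\le\exp\Big\{q-\frac{n\epsilon^2}2+m\big(4L^2+2L+6\sqrt L\big)+2n\int_{S^c}f\Big\}.$$

Finally, $4L^2+2L+6\sqrt L\le18L^2$ for $L\ge\log2$. $\square$

**Proof of Theorem 1.** Let $s\equiv n\epsilon_n^2$. By (2.3), $s\ge2L^2$, which is the second inequality in (2.4). If $n\le7$, then $t^2\epsilon_n^2\ge800(\log2)^2/7>2\ge d_H^2$, and the event in (2.4) is empty. So let $n\ge8$, in which case $L>2$.

Put $\mu\equiv\mu_p^w(G_n)$ and $M\equiv s/L^{3/2}$. The two terms of the maximum in (2.3) give

$$M\ge2\sqrt L,\qquad nG_n(|u|>M)\le n(\mu/M)^p\le M\sqrt L=s/L.\tag{5.3}$$

When $p=\infty$, the second term gives $M\ge\mu$, so that $G_n(|u|>M)=0$.

Let $S\supset[-2M,2M]$ be a union of $m=\lceil4M/\sqrt L\rceil\le4.5M/\sqrt L$ intervals of length $\sqrt L$. The density $f$ is that of $\theta+Z$, with independent $\theta\sim G_n$ and $Z\sim N(0,1)$. Hence

$$n\int_{S^c}f\le nG_n(|u|>M)+ne^{-M^2/2}\le\frac sL+\frac1n\le s.\tag{5.4}$$

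It follows that $B\le81ML^{3/2}+2s=83s$. For $t\ge20$, Theorem 2 with $q=0$ gives

$$P_n\big\{d_H(\hat f_n,f_n)\ge t\epsilon_n\big\}\le e^{83s-t^2s/2}\le e^{-t^2s/4}\le e^{-t^2s/(2L)}.$$

The first two cases of (2.5) are read off from (2.3). In the third, $G_n(|u|>x)\le Ke^{-(cx)^\alpha}$ for a constant $K$. Maximizing $x^pe^{-(cx)^\alpha}$ over $x$ gives

$$\mu\le K^{1/p}c^{-1}\{p/(e\alpha)\}^{1/\alpha}=O(L^{1/\alpha}).$$

Since $n^{1/p}=O(1)$, the maximum in (2.3) is $O(L^{1/2}\vee L^{1/4+1/(2\alpha)})$, as required. $\square$

The main theorem is now proved. The remaining arguments concern only Section 3.

**Proof of Corollary 1.** Repeat the preceding proof with $s=n\delta_n^2$ and $M=s/L^{3/2}$. Again $s\ge2L^2$ and $M\ge2\sqrt L$, while now $n(\mu/M)^p\le s$. Thus $B\le81s+2(s+1/n)\le84s\le t^2s/4$. $\square$

**Proof of Theorem 3.** By taking $t^*$ large we may assume that $t\ge150$ and $L\ge120$, since for the remaining $n$ the event in question is empty. Keep $s$, $M$ and $S$ from the proof of Theorem 1. Select one density $g$ from every nonempty class of Lemma 1. Since $h\le1$ for all $h\in\mathscr H$,

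$$\sup_{h\in\mathscr H}\prod_{i=1}^n\frac{h(X_i)}{f(X_i)}\le AW,\qquad A\equiv\sum_g\prod_{X_i\in S}\frac{g(X_i)+3/n}{f(X_i)},\qquad W\equiv\prod_{X_i\notin S}\frac1{f(X_i)}.$$

By (5.1) and Lemma 1, $E_nA\le e^B\le e^{83s}$. If $A\le e^{t^2s/120}$ and $W\le e^{7t^2s/20}$, then (3.1) makes $\tilde h_n$ a $q$-maximizer with $q=59t^2s/120$. With $\lambda\equiv3/(2L)$, Theorem 2 and Markov's inequality therefore give

$$P_n\big\{d_H(\tilde h_n,f)\ge t\epsilon_n\big\}\le2e^{83s-t^2s/120}+e^{-21t^2s/(40L)}E_nW^\lambda.\tag{5.5}$$

The use of a moment of order $1/L$ at this point follows Zhang (2009).

For $k\ge0$, let $D_k\equiv\{x:2Mn^k<|x|\le2Mn^{k+1}\}$. Arguing as in (5.3) and (5.4), and using $pL\ge2$,

$$\int_{D_k}f\le\frac{s}{nL}e^{-2k}+e^{-M^2n^{2k}/2}\le\tau_k\equiv\frac{2s}{nL}e^{-2k}.$$

The Lebesgue measure of $D_k$ is at most $4Mn^{k+1}\le\tau_ke^{2k}n^{k+2}$. By (5.1) and Hölder's inequality,

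$$\log E_nW^\lambda\le n\sum_{k\ge0}\int_{D_k}f^{1-\lambda}\le n\sum_{k\ge0}\tau_k\big(e^{2k}n^{k+2}\big)^\lambda\le\frac{2s}L\sum_{k\ge0}e^{3-k/4}\le\frac{200s}L.$$

For $t\ge150$ and $L\ge120$, each of the two terms on the right of (5.5) is thus at most $\frac12e^{-t^2s/(2L)}$. $\square$
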